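\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent{\bf Proof:}\ \ }
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}
\title{\bf Robust SPR Synthesis for Discrete-Time Interval Polynomials:\\ Failure at Order Three and Growth of the Filter Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract:} {\em We show that Schur stability of a real monic $n$-th order interval polynomial guarantees a common strictly positive real (SPR) numerator of the same order if and only if $n\le 2$. In continuous time the corresponding limit is known to be $n\le 9$. For every fixed $n\ge3$, no bound depending only on $n$ holds for the order of the filter, even if rational filters are allowed. Among the stable interval families whose members have modulus at least $\eps$ on the unit circle, the worst-case order of a rational filter is $\Theta(\ln^2(1/\eps))$ as $\eps\to0$, and the worst-case degree of a polynomial filter in $z^{-1}$ is $\eps^{-1/2}$ up to logarithmic factors. For general stable polytopes, the latter degree is $\eps^{-1}$ up to logarithmic factors.}

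\smallskip\noindent{\bf Keywords:} {\em Strict Positive Realness, Robust Synthesis, Discrete-Time Systems, Schur Stability, Interval Polynomials, Polytopic Polynomials, Filter Order, Lower Bounds.}\par}

\section*{\centering 1. INTRODUCTION}

Many recursive identification and adaptive schemes converge when the ratio of a filter, chosen by the designer, to the unknown plant denominator is strictly positive real (SPR) [1,2]. This leads to the robust SPR synthesis problem: for a given stable family of $n$-th order polynomials, find one filter which serves all members. The most desirable filter is a polynomial of order $n$. If there is none, one wants to know how high the order has to be.

In continuous time, the equal-order problem is now well understood. Wang and Yu [3] solved it for stable segments and interval polynomials of order $n\le4$. Segments were later shown to be synthesizable in every order [4,6]. For interval polynomials, Xu et al.\ found counterexamples of every order $n\ge10$ [7], and then proved that stability is sufficient exactly for $n\le9$ in the monic case and for $n\le8$ when the leading coefficient is uncertain [8]; see also [9].

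Less is known in discrete time, where the schemes are usually implemented. Anderson et al.\ [2] proved that a Schur stable polytope always has a filter which is a polynomial in $z^{-1}$, but their approximation argument does not bound its degree in terms of $n$. Such bounds are known for segments [5], and for $l_2$ balls in coefficient space by a result of Bianchini [11], which followed the continuous-time result [10].

Two remarks in [3] are the starting point of this paper. Remark 6 there states that the results carry over to discrete time. This is correct for segments, and for bilinear images of Hurwitz interval families. However, the bilinear transformation couples the coefficients, so it does not settle the case of polynomials in $z$ whose coefficients vary in independent intervals. The closing remark of [3], prompted by a triangle of cubics, asks for a closer study of the difference between interval and polytopic families.

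We show that, for interval polynomials in $z$, equal-order synthesis is guaranteed only up to order two. From order three on, the order of the filter cannot be bounded in terms of $n$ at all, in contrast with $l_2$ balls. We then determine how the worst-case order grows as the stability margin $\eps$ tends to zero with $n\ge3$ fixed: up to constants for rational filters, and up to logarithmic factors for polynomial filters. For polynomial filters the exponent of $1/\eps$ is $1/2$ for interval families and $1$ for polytopes, which is a quantitative difference between the two classes. All lower bounds come from explicit families of cubics.

\section*{\centering 2. MAIN RESULTS}

We write $j=\sqrt{-1}$ and use the variable $w=z^{-1}$. The real monic polynomial $z^n+a_1z^{n-1}+\cdots+a_n$ is represented by
$$a(w)=1+a_1w+\cdots+a_nw^n,\qquad a_0:=1,$$
which we call an $n$-th order polynomial even if $a_n=0$. It is (Schur) {\em stable} if $a(w)\ne0$ for $|w|\le1$, and a family is stable if all its members are. An $n$-th order {\em interval family} is a set
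$$K=\{1+a_1w+\cdots+a_nw^n:\ a_k\in[a_k^-,a_k^+],\ k=1,\dots,n\}.$$
The coefficient $a_k$ is {\em uncertain} if $a_k^-<a_k^+$. The {\em margin} of a compact stable family $K$ is
$$\mu(K)=\min\{|a(w)|:\ a\in K,\ |w|=1\}\in(0,1].$$
By Rouch\'e's theorem, coefficient perturbations of $l_1$ norm less than $\mu(K)$ preserve stability.

\hd{Definition 1} A real rational function of $w$ is SPR if it has no pole in $|w|\le1$ and has positive real part on $|w|=1$.

\smallskip
By the minimum principle, the real part is then positive on the whole closed unit disc.

\hd{Definition 2} A {\em filter} for a stable family $K$ is a function $f=b/c$, with $b,c$ coprime real polynomials, such that $f/a$ is SPR for every $a\in K$. Its {\em order} is $\max\{\deg b,\deg c\}$. It is a {\em polynomial filter} if $c=1$. We denote by $r(K)$ the least order of a filter, and by $d(K)$ the least degree of a polynomial filter.

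\smallskip
A filter has no zeros or poles in $|w|\le1$. Equal-order synthesis, in the sense of [3], means $d(K)\le n$. The following two results are known. They are not used in our proofs.

\hd{Theorem 1$^{[2]}$} If $K$ is a stable polytope, then $d(K)<\infty$.

\hd{Theorem 2$^{[5]}$} If $K$ is a stable segment of $n$-th order polynomials, then $d(K)\le n$.

\medskip
Let $R_n(\eps)$ and $D_n(\eps)$ be the suprema of $r(K)$ and $d(K)$ over all stable $n$-th order interval families with $\mu(K)\ge\eps$. Let $D_n^*(\eps)$ be the supremum of $d(K)$ over all stable compact convex families of $n$-th order polynomials with $\mu(K)\ge\eps$. Our results are the next four theorems, in which $\gamma>0$ is an absolute constant and $C_n$ depends only on $n$.

\hd{Theorem 3} (i) For $n=1,2$, every stable $n$-th order interval family has $d(K)\le n$.

(ii) For every $n\ge3$ and every $N$, there is a stable $n$-th order interval family with only two uncertain coefficients and $d(K)>N$.

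\hd{Theorem 4} For $n\ge3$ and $0<\eps<1/192$,
$$\frac1{8\pi^2}\ln^2\frac1{192\,\eps}-\frac32\ \le\ R_n(\eps)\ \le\ C_n\ln^2\frac1\eps .$$

\hd{Theorem 5} For $n\ge3$ and all sufficiently small $\eps>0$,
$$\frac{\gamma}{\sqrt\eps\,\ln(1/\eps)}\ \le\ D_n(\eps)\ \le\ \frac{C_n\ln^{3/2}(1/\eps)}{\sqrt\eps}.$$

\hd{Theorem 6} For $n\ge3$ and all sufficiently small $\eps>0$,
$$\frac{\gamma}{\eps}\ \le\ D^*_n(\eps)\ \le\ \frac{C_n\ln^{3/2}(1/\eps)}{\eps},$$
and the lower bound already holds for polytopes with four vertices.

\medskip
By Theorem 2, the number of uncertain coefficients in Theorem 3(ii) cannot be reduced.

\section*{\centering 3. PROOFS OF MAIN RESULTS}

Lemmas 1--8 concern cubics and give the lower bounds. Lemmas 9--12 give the upper bounds. The letter $C$ denotes a positive constant which may change from line to line. It is absolute in Lemmas 1--8 and depends only on $n$ afterwards.

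We identify a cubic with the triple $(a_1,a_2,a_3)$ and put
$$t=-(w+w^{-1}),\qquad p=a_1-a_3-t,\qquad q=1-a_2+a_3t .$$
For $w=e^{j\theta}$ we have $t=-2\cos\theta\in[-2,2]$. The relations $w^{-1}=-t-w$ and $w^2=-tw-1$ give
\begin{equation}\label{pq}
w^{-1}a(w)=p-qw,\qquad q+a_3p=\Delta(a):=1-a_2+a_3(a_1-a_3).
\end{equation}

\hd{Lemma 1} Let $b/c$ be a filter of order at most $N$ for a stable family $K$ of cubics. On $|w|=1$ put
$$X=\re\big[\,\overline{b(w)}\,c(w)\,w\big],\qquad Y=-\re\big[\,\overline{b(w)}\,c(w)\,w^2\big].$$
Then $X$ and $Y$ are real polynomials in $t$ of degrees at most $N+1$ and $N+2$, and
\begin{equation}\label{pair}
pX(t)+qY(t)>0\qquad\text{for all } a\in K,\ t\in[-2,2].
\end{equation}
If $c=1$, then for all complex $w\neq0$
\begin{equation}\label{XY}
\begin{gathered}
2X=w\,b(1/w)+w^{-1}b(w),\qquad -2Y=w^2b(1/w)+w^{-2}b(w),\\
2(wX+Y)=(1-w^{-2})\,b(w).
\end{gathered}
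\end{equation}

\pf $X$ and $Y$ are cosine polynomials of the stated degrees. By (\ref{pq}), $pX+qY=\re[\bar b\,c\,a]$, which has the sign of $\re[b/(ca)]$. The identities (\ref{XY}) hold on the unit circle, hence for all $w\ne0$. \eop

\hd{Lemma 2} For $0<u<1/4$, the interval family
$$K'_u:\qquad a_1\in[1/4,\,3/2],\quad a_2=1-u,\quad a_3\in[0,\,1/4]$$
is stable, and $d(K'_u)\to\infty$ as $u\to0$.

\pf By (\ref{pq}), a nonreal zero on the unit circle would give $p=q=0$, whereas $\Delta(a)\ge u$. Also $a(1)>0$ and $a(-1)\ge1/4-u>0$. So the number of zeros in the unit disc is constant on $K'_u$. It is zero, because the member $1+w/4+(1-u)w^2$ is stable.

Suppose that $d(K'_u)\le N$ along a sequence $u\to0$. Normalize the coefficient vectors of the filters to unit length and pass to a limit $b=\sum b_kw^k\ne0$. Its polynomials $X,Y$ satisfy
$$(a_1-a_3-t)X(t)+a_3\,t\,Y(t)\ge0$$
for all admissible $a_1,a_3$ and all $t\in[-2,2]$. With $a_3=0$, this forces $X=0$ on $(1/4,3/2)$, so $X\equiv0$. Since
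$$X=b_1+(b_0+b_2)\cos\theta+\sum_{k\ge3}b_k\cos(k-1)\theta,$$
we get $b=b_0(1-w^2)$ and $Y=b_0(4-t^2)/2$. Now $a_3=1/4$ gives $tY(t)\ge0$ on $[-2,2]$. Hence $b_0=0$, a contradiction. \eop

\medskip
For $0<\delta<1/8$, define the interval family
$$K_\delta:\qquad a_1\in[0,1],\quad a_2\in[1/2,\,1-2\delta^2],\quad a_3\in[0,\delta],$$
and let $T_\delta$ be the convex hull of the four cubics
\begin{equation}\label{tetra}
(0,1-\delta,0),\qquad(\tfrac18,1-\delta,0),\qquad(\tfrac18,1-\delta,\tfrac18),\qquad(0,\tfrac12,0).
\end{equation}

\hd{Lemma 3} $K_\delta$ and $T_\delta$ are stable, with $\mu(K_\delta)\ge\delta^2/3$ and $\mu(T_\delta)\ge\delta/3$.

\pf We have $\Delta(a)\ge\beta$, where $\beta=\delta^2$ on $K_\delta$ and $\beta=\delta$ on $T_\delta$. Since $0\le a_3\le1/8$, (\ref{pq}) gives $\max\{|p|,|q|\}\ge8\beta/9$. If $w=e^{j\theta}$ and $|t|\le\sqrt3$, then
$$|a(w)|=|p-qw|\ge|\sin\theta|\max\{|p|,|q|\}\ge4\beta/9 .$$
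If $|t|\ge\sqrt3$, then
$$|a(w)|=|(a_1-t)-(1-a_2)w+a_3w^2|\ge\sqrt3-1-\tfrac12-\tfrac18>\tfrac1{10}>\beta/3 .$$
Both families are connected and contain the stable polynomial $1+w^2/2$, so they are stable. \eop

\medskip
For $K_\delta$, the ratio $|X/Y|$ has to be much smaller to the right of $t=0$ than to the left.

\hd{Lemma 4} Every filter for $K_\delta$ satisfies
\begin{align}
t\,|X(t)|&<2\delta^2\,Y(t), && 0<t\le1/2,\label{right}\\
\delta\,|Y(-t)|&<2X(-t), && 4\delta\le t\le1/2.\label{left}
\end{align}

\pf For (\ref{right}), apply (\ref{pair}) at $t$ to the members $(0,1-2\delta^2,0)$ and $(2t,1-2\delta^2,0)$.

For (\ref{left}), apply (\ref{pair}) at $-t$ to the members $(\delta,1-2\delta^2,\delta)$ and $(0,\frac12,0)$. Both have $p=t$. The first has $q=2\delta^2-\delta t\le-\delta t/2$, and the second has $q=1/2\ge\delta t/2$. Convex combinations give $tX(-t)\pm(\delta t/2)Y(-t)>0$. \eop

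\hd{Lemma 5} $\displaystyle r(K_\delta)\ge\frac1{2\pi^2}\ln^2\frac1{8\delta}-\frac32$.

\pf We use the logarithmic integral from Newman's lower bound for the approximation of $|x|$ [12]. For $t>0$ and complex $\zeta\ne0$, both numbers $|t\pm\zeta|$ lie between $|t-|\zeta||$ and $t+|\zeta|$. Therefore
$$\int_0^\infty\Big|\ln\Big|\frac{t+\zeta}{t-\zeta}\Big|\Big|\,\frac{dt}t\le\int_0^\infty\ln\Big|\frac{t+1}{t-1}\Big|\,\frac{dt}t=\frac{\pi^2}2 .$$
For $\zeta=0$ the left side is zero. Take a filter of order $N$. By Lemma 4, $P(t)=X(t)Y(-t)$ is a nonzero polynomial, and $|P(-t)|\ge\frac{t}{4\delta}|P(t)|$ on $[4\delta,1/2]$. Its degree is at most $2N+3$. Summing over its zeros, we obtain
$$(2N+3)\frac{\pi^2}2\ge\int_{4\delta}^{1/2}\ln\Big|\frac{P(-t)}{P(t)}\Big|\,\frac{dt}t\ge\int_{4\delta}^{1/2}\ln\frac t{4\delta}\,\frac{dt}t=\frac12\ln^2\frac1{8\delta},$$
which is the assertion. \eop

\medskip
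For polynomial filters, positive realness also limits the growth of $X$ and $Y$ near $t=0$.

\hd{Lemma 6} Let $0<\delta<1/8$, and let $b$ be a real polynomial of degree at most $N$ such that $b/(1+w^2/2)$ is SPR. Define $X,Y$ by (\ref{XY}). A positive scaling of $b$ makes $|X(j\delta)|+|Y(j\delta)|=1$, and then
\begin{equation}\label{growth}
|X(t)|+|Y(t)|\le C\,\frac\rho\delta\,e^{2N\rho}\qquad\text{for } t\in\mathbb C,\ |t|\le\rho,\ \ \delta\le\rho\le\tfrac12 .
\end{equation}
If $\delta\to0$ and $N\delta\to0$ along a sequence of such polynomials, then on a subsequence $X(\delta s)$ and $Y(\delta s)$ converge, locally uniformly in $s\in\mathbb C$, to real polynomials $x(s)$ and $y(s)$ of degree at most one, not both zero.

\pf Let $|t|\le1$ and $\im t>0$, and let $w$ be the root of $w^2+tw+1=0$ in the open unit disc. Then $1/|w|\le1+|t|\le2$. From $\im t=\im w\,(1-|w|^2)/|w|^2$ we get $\im w>0$ and
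$$1-|w|^2\ge\tfrac12\im t .$$
From $(w-j)(w+j)=-tw$ and $|w+j|\ge1$ we get $|w-j|\le|t|$.

Let $w_*$ correspond to $t=j\delta$. It is purely imaginary, so $1-w_*^{-2}\ge2$. Since $b(w_*)\ne0$, the last identity in (\ref{XY}) shows that the scaling is possible, and that afterwards $|b(w_*)|\le1$.

The function $H=b/(1+w^2/2)$ has positive real part in the disc. By the Schwarz--Pick lemma,
$$|H(w)-H(w_*)|\le\sigma\,|H(w)+\overline{H(w_*)}|,\qquad \sigma=\frac{|w-w_*|}{|1-\bar w_*w|}.$$
If $|t|\ge\delta$, then $|1-\bar w_*w|\le|w-j|+|w_*-j|\le2|t|$, and so
$$\frac{|H(w)|}{|H(w_*)|}\le\frac{1+\sigma}{1-\sigma}\le\frac4{1-\sigma^2}=\frac{4|1-\bar w_*w|^2}{(1-|w|^2)(1-|w_*|^2)}\le\frac{64\,|t|^2}{\delta\,\im t}.$$
Hence $|b(w)|\le192|t|^2/(\delta\im t)$. The function $w^Nb(1/w)/b(w)$ is analytic in the closed disc and has modulus one on the circle, so $|b(1/w)|\le e^{N|t|}|b(w)|$. By (\ref{XY}) and conjugation,
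$$|X(t)|+|Y(t)|\le\frac{C|t|^2e^{N|t|}}{\delta\,|\im t|}\qquad\text{for nonreal } t \text{ with } \delta\le|t|\le1 .$$
On the circle $|t|=2\rho$ we have $|4\rho^2-t^2|=4\rho|\im t|$. Thus $(4\rho^2-t^2)X(t)$ and $(4\rho^2-t^2)Y(t)$ are bounded there by $C\rho^3e^{2N\rho}/\delta$. The maximum principle gives (\ref{growth}).

For the last assertion, take $\rho=S\delta$ with $S\ge1$ fixed. Montel's theorem gives entire limits, real on the real axis, with $|x|+|y|\le CS$ on $|s|\le S$ for every $S\geq1$. They are therefore polynomials of degree at most one, and $|x(j)|+|y(j)|=1$. \eop

\hd{Lemma 7} There is $\gamma>0$ such that $d(K_\delta)\ge\gamma/(\delta\ln(1/\delta))$ for all sufficiently small $\delta$.

\pf Put $L=\ln(1/\delta)$. If the lemma fails, there are a sequence $\delta\to0$ and polynomial filters for $K_\delta$ of degree at most $N$ with $\eta:=N\delta L\to0$. Since $N$ is only an upper bound for the degree, we may assume $N\ge\delta^{-1/2}$. As $1+w^2/2\in K_\delta$, we can scale the filters as in Lemma 6. Put
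$$\rho=L/N,\qquad g(t)=\delta^{-1}e^{-2Nt}X(t).$$
Then $\rho\to0$ and $\delta/\rho=\eta/L^2\to0$, so eventually $2\delta\le\rho\le1/4$.

By (\ref{right}), and by (\ref{growth}) with radius $t$, we have $|g(t)|\le C$ for $t\in[\delta,\rho]$. By (\ref{growth}) with radius $2\rho$, we have $|g|\le C\delta^{-2}e^{8N\rho}=Ce^{10L}$ on $|t|\le2\rho$. Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $m=\lceil15L\rceil$. Cauchy's estimates give
$$|g-P|\le Ce^{10L}2^{-m}\le C\qquad\text{on }|t|\le\rho .$$
In particular $|P|\le C$ on $[\delta,\rho]$.

Bernstein's inequality [13, Ch.~4] states that a polynomial of degree at most $m$ which is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\xi\pm\sqrt{\xi^2-1}|^m$ at every $\xi\in\mathbb C$. For $\xi=-1+v$ with $|v|\le1$, this is at most $\exp(3m\sqrt{|v|})$. The increasing affine map of $[\delta,\rho]$ onto $[-1,1]$ sends $t=\delta s$ to $-1+v$, where $|v|\le4|s-1|\eta/L^2$. Hence, on every bounded set of $s\in\mathbb C$, we eventually have
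$$|g(\delta s)|\le C\exp\big(C\sqrt{\eta\,|s-1|}\,\big),$$
with $C$ independent of the set. Since $\eta\to0$ and $N\delta\to0$, a subsequence of $\delta^{-1}X(\delta s)$ converges to a bounded entire function, that is, to a real constant $\kappa$.

Thus $X(\delta s)\to0$. By Lemma 6, on a further subsequence $Y(\delta s)$ tends to a nonzero polynomial $y(s)$. In the limit, (\ref{right}) and (\ref{left}) become
$$s\,|\kappa|\le2y(s)\quad(s>0),\qquad\qquad|y(-s)|\le2\kappa\quad(s\ge4).$$
The second inequality shows that $y$ is constant. The first then gives $\kappa=0$, and the second gives $y=0$, a contradiction. \eop

\hd{Lemma 8} There is $\gamma>0$ such that $d(T_\delta)\ge\gamma/\delta$ for all sufficiently small $\delta$.

\pf Otherwise Lemma 6 applies to a sequence of polynomial filters for $T_\delta$ and gives limits $x,y$ of degree at most one, not both zero. Write (\ref{pair}) at $t=\delta s$ for the four vertices (\ref{tetra}), and divide the first and third inequalities by $\delta$. In the limit we obtain, for all real $s$,
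$$-s\,x(s)+y(s)\ge0,\qquad x(s)\ge0,\qquad-s\,x(s)+(1+s/8)\,y(s)\ge0,\qquad y(s)\ge0 .$$
The second and fourth inequalities show that $x$ and $y$ are constant. The first then gives $x=0$, and the third gives $y=0$, a contradiction. \eop

\medskip
We turn to the upper bounds. A stable $n$-th order polynomial has $|a_k|\le\binom nk$, so $\sum_{k=0}^n|a_k|\le2^n$. Let $K$ be a stable compact convex family with $\mu(K)\ge\eps$. Its value set $\{a(e^{j\theta}):a\in K\}$ is compact and convex, and depends continuously on $\theta$. Its point $v(\theta)$ nearest to the origin is therefore continuous in $\theta$. It satisfies $v(0)>0$ and
\begin{equation}\label{near}
\re\big[\,\overline{v(\theta)}\,a(e^{j\theta})\big]\ge|v(\theta)|^2\ge\eps^2\qquad\text{for all }a\in K .
\end{equation}

\hd{Lemma 9} If $K$ is a stable $n$-th order interval family with $\mu(K)\ge\eps$, then $r(K)\le C\ln^2(2/\eps)$.

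\pf Let $V$ be the set of vertices of $K$. The value set at $w=e^{j\theta}$ is a polygon, possibly degenerate. Its corners are values of vertices, and each side is parallel to some $w^k$. Hence $v(\theta)$ is the value at $w$ of one of the real Laurent polynomials
$$a(w),\qquad\tfrac12\big[a(w)-w^{2k}a(1/w)\big]\qquad(a\in V,\ 1\le k\le n).$$
Here the second expression is the foot of the perpendicular from $0$ to the line $a(w)+\mathbb Rw^k$. Let $\mathcal G$ be this set of at most $(n+1)2^n$ functions, each bounded by $2^n$ on the circle. For $g\in\mathcal G$ and $a\in V$, the function $P_{g,a}=\re[\bar g\,a]$ is a cosine polynomial of degree at most $2n$, bounded by $4^n$. Put
$$G_0=\sum_{g\in\mathcal G}g\prod_{a\in V}\max\{P_{g,a},0\}.$$
For $a\in V$, every term contributes a nonnegative amount to $\re[\bar G_0a]$. By (\ref{near}), at each $\theta$ some term contributes at least $\eps^{2+2^{n+1}}$.

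By Newman's theorem [12], for each $m\ge5$ there is a real rational function $\nu_m$ of order at most $m+1$ with $|\nu_m(x)-|x||\le3e^{-\sqrt m}$ on $[-1,1]$. In the definition of $G_0$, replace $\max\{x,0\}$ by $\frac12[x+4^n\nu_m(4^{-n}x)]$. This gives a real rational function $G(w)$ of order at most $Cm$, with $|G-G_0|\le Ce^{-\sqrt m}$ on the circle. For a suitable $m\le C\ln^2(2/\eps)$, we get $\re[\bar Ga]>0$ on the circle for all $a\in V$, and hence for all $a\in K$.

It remains to move the zeros and poles out of the disc, which is a standard step. On the circle $G$ has no zeros or poles, and its winding number is zero because $\re[G/a]>0$. So $G$ is a real constant times a product of factors $(1-\alpha w)^{\pm1}$ and $(1-\beta/w)^{\pm1}$ with $|\alpha|,|\beta|<1$, the nonreal parameters occurring in conjugate pairs. On the circle, $1-\beta/w$ has the same argument as $(1-\bar\beta w)^{-1}$. Making this replacement in all factors of the second kind yields a filter for $K$ whose order is at most twice that of $G$. \eop

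\medskip
For polynomial filters we follow the scheme of [2]: choose an admissible phase, complete it to an analytic function, and approximate. The degree then depends on how regular the phase can be made. For $K$ as in (\ref{near}), put
$$M(\theta,\psi)=\min_{a\in K}\re\big[e^{-j\psi}a(e^{j\theta})\big]=\min_{a\in K}\sum_{k=0}^na_k\cos(k\theta-\psi).$$
Let $\phi_a(\theta)$ be the continuous argument of $a(e^{j\theta})$ with $\phi_a(0)=0$. It is odd, $2\pi$-periodic and bounded by $n\pi/2$. For $0<\eta\le\eps$, define
$$J_\eta(\theta)=\Big\{\psi\in\mathbb R:\ |\psi-\phi_a(\theta)|\le\arccos\frac{\eta}{|a(e^{j\theta})|}\ \text{ for all }a\in K\Big\}.$$
This is a closed interval in $[-(n+1)\pi/2,(n+1)\pi/2]$, on which $M(\theta,\cdot)\ge\eta$. It is $2\pi$-periodic in $\theta$, and $J_\eta(-\theta)=-J_\eta(\theta)$. We shall use the following observation.

\smallskip
$(*)$ {\em If $M\ge\eta$ along a continuous path in the $(\theta,\psi)$-plane, and $\psi\in J_\eta(\theta)$ at one point of the path, then $\psi\in J_\eta(\theta)$ at all its points.}

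\smallskip\noindent
Indeed, $\cos(\psi-\phi_a)\ge\eta/|a|>0$ along the path, so $\psi-\phi_a$ cannot leave $(-\pi/2,\pi/2)$. In particular, by (\ref{near}), the continuous argument $\psi_0(\theta)$ of $v(\theta)$ with $\psi_0(0)=0$ lies in $J_\eps(\theta)$.

Call $h\in(0,1]$ an {\em admissible length} if, for every closed interval $I$ of length $h$, there is a real affine function $\ell$ with $|\ell'|\le n^2$ and $\ell(\theta)\in J_{\eps/2}(\theta)$ for all $\theta\in I$. Part (ii) of the next lemma is the source of the square root in Theorem 5.

\hd{Lemma 10} Let $K$ be a stable compact convex $n$-th order family with $\mu(K)\ge\eps$.

(i) The length $h=\eps/(n2^{n+1})$ is admissible.

(ii) If $K$ is an interval family, then $h=n^{-2}\sqrt{\eps/2^{n+1}}$ is admissible.

\pf Let $I=[\theta_1,\theta_2]$ have length $h$.

(i) $M$ is Lipschitz in $\theta$ with constant $n2^n$. By $(*)$, the constant $\ell=\psi_0(\theta_1)$ works.

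(ii) Put $\eta=3\eps/4$. We first show that the distance between $J_\eta(\theta_1)$ and $J_\eta(\theta_2)$ is at most $n^2h$. Suppose these intervals are disjoint, let $\Gamma$ be the open interval between them, and take $\psi\in\Gamma$. By continuity, $\psi=\psi_0(\theta_*)$ for some $\theta_*\in I$. Thus $g(\theta):=M(\theta,\psi)$ satisfies $g(\theta_*)\ge\eps$.

Assume that none of the functions $\cos(k\theta-\psi)$, $1\le k\le n$, vanishes on $I$. Since the coefficients vary independently, one vertex of $K$ then attains the minimum defining $g$ throughout $I$. So $g$ is smooth on $I$ with $|g''|\le n^22^n$, and
$$g(\theta)\ge\eps+g'(\theta_*)(\theta-\theta_*)-n^22^{n-1}h^2\ge\eta+g'(\theta_*)(\theta-\theta_*).$$
Hence $g\ge\eta$ on $[\theta_1,\theta_*]$ or on $[\theta_*,\theta_2]$. By $(*)$, $\psi$ belongs to $J_\eta(\theta_1)$ or to $J_\eta(\theta_2)$, which contradicts $\psi\in\Gamma$. Therefore
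$$\Gamma\subset\bigcup_{k=1}^n\big(kI+\tfrac\pi2+\pi\mathbb Z\big).$$
The set on the right is $\pi$-periodic, and its measure in one period is at most $\sum_{k=1}^nkh\le n^2h<\pi$. So $\Gamma$ has length at most $n^2h$, as claimed.

We can thus choose an affine function $\ell$ with $|\ell'|\le n^2$ and $\ell(\theta_i)\in J_\eta(\theta_i)$ for $i=1,2$. For $a\in K$, the function $\sum_ka_k\cos(k\theta-\ell(\theta))$ is at least $\eta$ at both ends of $I$, and its second derivative is bounded by $2^n(2n^2)^2$. On $I$ it is therefore at least
$$\eta-2^{n+2}n^4h^2/8=\eps/2 .$$
By $(*)$, $\ell(\theta)\in J_{\eps/2}(\theta)$ on $I$. \eop

\hd{Lemma 11} Let $K$ be a stable compact convex $n$-th order family with $\mu(K)\ge\eps$, let $h$ be an admissible length, and put $L=\ln(2/(\eps h))$. Then $d(K)\le CL^{3/2}/h$.

\pf Divide $[0,2\pi)$ into finitely many intervals of length at most $h/3$. Applying admissibility to a neighbourhood of each, and extending periodically, we obtain affine functions $\ell_y$, $y\in\mathbb R$. They depend on $y$ in a piecewise constant way, and
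$$|\ell_y'|\le n^2,\qquad\ell_{y+2\pi}(\theta+2\pi)=\ell_y(\theta),\qquad\ell_y(\theta)\in J_{\eps/2}(\theta)\ \text{ for }|\theta-y|\le h/3 .$$
In particular, $|\ell_y(\theta)|\le C(1+|\theta-y|)$ for all complex $\theta$. Put $\tau=h/(C_1\sqrt L)\le1$, where $C_1\ge2$ is chosen below, and
$$\Psi(\theta)=\frac1{\tau\sqrt\pi}\int_{-\infty}^\infty\ell_y(\theta)\,e^{-(\theta-y)^2/\tau^2}\,dy .$$
This function is entire, $2\pi$-periodic and real on the real axis, and $|\Psi|\le C$ on $|\im\theta|\le\tau$.

Fix a real $\theta$. If we replace $\ell_y(\theta)$ by $\psi_0(\theta)$ for $|\theta-y|>h/3$, the right side becomes an average of points of the interval $J_{\eps/2}(\theta)$. It changes by at most $Ce^{-h^2/(18\tau^2)}=Ce^{-C_1^2L/18}$. For a large $C_1$ depending only on $n$, the distance from $\Psi(\theta)$ to $J_{\eps/2}(\theta)$ is thus at most $2^{-n-2}\eps$. Since $J_{\eps/2}(-\theta)=-J_{\eps/2}(\theta)$, all these properties persist when $\Psi$ is replaced by its odd part, and we make this replacement. As $M$ is Lipschitz in $\psi$ with constant $2^n$,
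\begin{equation}\label{phase}
M(\theta,\Psi(\theta))\ge\eps/4\qquad\text{for all real }\theta .
\end{equation}

Write $\Psi(\theta)=\sum_{k\ge1}s_k\sin k\theta$ and put $\Phi(w)=\sum_{k\ge1}s_kw^k$. Then $\Phi$ is entire with real coefficients, $\im\Phi(e^{j\theta})=\Psi(\theta)$, and
$$\im\Phi(e^{\tau+j\theta})=2\re\Psi(\theta+j\tau)-\im\Phi(e^{-\tau+j\theta}).$$
By the maximum principle the last term is bounded by $C$, and then $|\im\Phi|\le C$ on $|w|\le e^\tau$. The gradient estimate for bounded harmonic functions gives $|\Phi'(w)|\le C/(e^\tau-|w|)$. Since $\Phi(0)=0$,
$$|\Phi(w)|\le C\ln(4/\tau)\le CL\qquad\text{for }|w|\le e^{\tau/2}.$$

Let $b$ be the Taylor polynomial of degree $N$ of $F=e^\Phi$. On the unit circle, Cauchy's estimates give
$$|b/F-1|\le C\tau^{-1}e^{CL-N\tau/2}.$$
This is at most $2^{-n-3}\eps$ for some $N\le CL/\tau\le CL^{3/2}/h$. The argument of $F(e^{j\theta})$ is $\Psi(\theta)$, so (\ref{phase}) yields $\re[\bar b\,a]\ge|F|(\eps/4-\eps/8)>0$ on the circle for every $a\in K$. Hence $b$ is a polynomial filter. \eop

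\hd{Lemma 12} For $n=1,2$, every compact stable $n$-th order family has $d(K)\le n$.

\pf For $n=1$, take $b=1$. For $n=2$, take $b=1+\eta-w^2$. On the circle,
$$\re[\bar b\,a]=2(1-a_2)\sin^2\theta+\eta\re a(e^{j\theta}).$$
Stability gives $a_2<1$ and $a(\pm1)>0$. By compactness, $\re a>0$ for all $a\in K$ on a fixed neighbourhood of $w=\pm1$, and outside it the first term has a positive lower bound. So every sufficiently small $\eta>0$ works. \eop

\medskip
We can now assemble the theorems. A family of cubics becomes an $n$-th order family, for any $n\ge3$, on putting $a_4=\cdots=a_n=0$. This changes neither its filters nor its margin. Theorem 3 follows from Lemmas 2 and 12. Theorem 4 follows from Lemmas 3 and 5 with $\delta=\sqrt{3\eps}$, and from Lemma 9. Theorem 5 follows from Lemmas 3 and 7 with the same $\delta$, and from Lemmas 10(ii) and 11. Theorem 6 follows from Lemmas 3 and 8 with $\delta=3\eps$, and from Lemmas 10(i) and 11.

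\section*{\centering 4. DISCUSSIONS AND EXAMPLES}

Lemma 2 was proved by passing to a limit. The first example gives a numerical instance, with a finite certificate of the kind used in [7--9].

\hd{Example 1} By Lemma 2 with $u=1/200$, the interval polynomial
$$z^3+[0.25,\,1.5]\,z^2+0.995\,z+[0,\,0.25]$$
is Schur stable. It has no cubic SPR numerator. Indeed, for $b=b_0+b_1w+b_2w^2+b_3w^3$ and $c=1$,
$$X=b_1-b_3-\frac{b_0+b_2}2\,t+\frac{b_3}2\,t^2,\qquad Y=b_0-b_2+\frac{b_1+b_3}2\,t-\frac{b_0}2\,t^2 .$$
Consider the following three members, each at one value of $t$.
$$\begin{array}{c|c|c}
(a_1,a_2,a_3)&t&(p,q)\\\hline
(0.27,\ 0.995,\ 0.21)&-1/2&(28,-5)/50\\
(0.28,\ 0.995,\ 0)&1/2&(-44,1)/200\\
(1.5,\ 0.995,\ 0)&1&(100,1)/200
\end{array}$$
Comparing the coefficients of $b_0,\dots,b_3$ verifies the identity
\begin{equation}\label{cert}
3\big[28X(-\tfrac12)-5Y(-\tfrac12)\big]+11\big[Y(\tfrac12)-44X(\tfrac12)\big]+5\big[100X(1)+Y(1)\big]+109\,b(-1)=0 .
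\end{equation}
For a filter, the three brackets would be positive by (\ref{pair}), and $b(-1)$ would be positive because $a(-1)>0$. This contradicts (\ref{cert}).

\hd{Example 2} Substitute $w=(1-s)/(1+s)$ in the three members above and multiply by $200(1+s)^3$. The results are
$$303s^3+473s^2+329s+495,\qquad343s^3+345s^2+457s+455,\qquad99s^3+101s^2+701s+699 .$$
Every nonzero nonnegative combination of them is Hurwitz stable, so their monic multiples span a stable triangle. No real polynomial of degree at most three has a ratio with positive real part at all $s=j\omega$ with each of them. Such a polynomial would correspond to a $b$ which makes the brackets in (\ref{cert}) positive and, on letting $\omega\to\infty$, has $b(-1)\ge0$. The triangle of cubics in [3, Example 4] has no quadratic numerator but does have a cubic one. The present triangle has neither.

\hd{Remark 1} The lower bounds of Theorems 4 and 5 do not depend on intervals of zero width. For $n>3$, let $a_4,\dots,a_n$ vary in $[-\delta^2/(6n),\delta^2/(6n)]$ in $K_\delta$. The enlarged family is stable with margin at least $\delta^2/6$, and each of its filters is a filter for $K_\delta$. Only the constants change.

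\hd{Remark 2} Theorems 4 and 5 measure the benefit of allowing poles in the filter. The family $K_\delta$ has a rational filter of order $O(\ln^2(1/\delta))$, whereas for small $\delta$ each of its polynomial filters has degree at least $\gamma/(\delta\ln(1/\delta))$.

\hd{Remark 3} Theorems 5 and 6 determine the exponents of $1/\eps$, but not the exact logarithmic factors. We have not tried to optimize the dependence of $C_n$ on $n$. The lower bound for rational filters uses three uncertain coefficients, and our arguments do not decide whether two are enough.

\section*{\centering 5. CONCLUSIONS}

For real monic interval polynomials in discrete time, stability guarantees an SPR numerator of the same order exactly when $n\le2$. The fourth-order interval theorem of [3] therefore has no counterpart for independent intervals in the coefficients of $z$. For each fixed $n\ge3$ and margin $\eps\to0$, the worst-case order of a rational filter is $\Theta(\ln^2(1/\eps))$. The worst-case degree of a polynomial filter is $\eps^{-1/2+o(1)}$ for interval families and $\eps^{-1+o(1)}$ for polytopes.

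\end{document}
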